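# Error Bounds for Stein Variational Gradient Descent with Adaptive Lengthscales and the Median Heuristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is usually run with a Gaussian kernel whose lengthscale is reset at every iteration by the median heuristic. Its finite-particle theory, however, assumes a kernel fixed in advance. We prove that SVGD with the median heuristic converges, in discrete time and for a class of smooth targets that need not be log-concave. The proof confines the lengthscale to a confidence interval and compares all kernels in that interval with a single one. With $N$ particles and $N$ iterations of constant step size, the average Stein discrepancy for any fixed Gaussian kernel is at most $N^{-1/2}$ up to logarithmic factors. The average Wasserstein error is $O((\log N)^{-1/2})$. With a safeguard on the step size, we obtain guarantees for arbitrarily long runs. We also prove a bound that holds simultaneously for all rules that select lengthscales from a given box.

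## 1 Introduction

SVGD approximates a probability density by $N$ deterministically interacting particles (Liu & Wang, 2016). Its behavior depends strongly on the lengthscale of the interaction kernel. Liu and Wang proposed to recompute it at each iteration as the median distance between particles divided by $\sqrt{\log N}$, and this remains the default. Whether the resulting method converges has stayed open. Liu et al. (2026), for example, note that the rule has no formal guarantee on convergence rates or approximation quality.

There are three obstacles. The median is a nonsmooth function of all particles. It might collapse or diverge. Finally, the discrepancy that SVGD reduces depends on the kernel, so it changes at every step.

Capone et al. (2022) met a related difficulty in Gaussian process regression with unknown hyperparameters. They place the lengthscales in a confidence box and use the Fourier transform of the kernel to compare every lengthscale in the box with one corner. We carry this idea over to SVGD. Here there is no posterior over lengthscales, so the box has to be derived from the particle dynamics.

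**Related work.** Liu (2017), Korba et al. (2020) and Salim et al. (2022) analyze SVGD with infinitely many particles. Shi & Mackey (2023) proved a finite-particle rate of $(\log\log N)^{-1/2}$ in kernel Stein discrepancy (KSD). The closest work is Banerjee et al. (2025), who improved this to $N^{-1/2}$ by tracking the relative entropy of the joint law of all particles. They also obtain Wasserstein rates for kernels with an added bilinear term. Later work improves the dependence on dimension (arXiv:2612.41400), treats regularized SVGD (He et al., 2026), and studies propagation of chaos uniformly in time (Balasubramanian et al., 2026). To our knowledge, none of these finite-particle results lets the lengthscale depend on the particles. Melcher et al. (2025) analyze a KSD-maximizing rule, and Carrillo et al. (2026) study vanishing lengthscales, both at the mean-field level.

**Our contribution.** We prove convergence for the median heuristic without clipping or smoothing the median, and without assuming that it stays bounded. The KSD rate matches that of independent sampling up to logarithms. We also obtain Wasserstein convergence for the unmodified Gaussian kernel, guarantees for unlimited run lengths, and a polynomial rate for arbitrary lengthscale rules with values in a box.

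## 2 Stein Variational Gradient Descent

The target is a density $p\propto e^{-V}$ on $\mathbb R^d$. For a configuration $X=(x_1,\dots,x_N)$ with $N\ge2$, write
$$\mu=\frac1N\sum_i\delta_{x_i},\qquad M=\frac1N\sum_i|x_i|^2,\qquad G=\frac1N\sum_i|\nabla V(x_i)|,\qquad \|X\|_\infty=\max_i|x_i|.$$
For a vector of lengthscales $\boldsymbol\vartheta$, let $k_{\boldsymbol\vartheta}(z,y)=\exp(-\sum_a(z_a-y_a)^2/\vartheta_a^2)$, and put $\vartheta=\min_a\vartheta_a$. A scalar subscript means that all lengthscales are equal. Define
$$\Phi(z,y)=-k_{\boldsymbol\vartheta}(z,y)\nabla V(y)+\nabla_yk_{\boldsymbol\vartheta}(z,y),\qquad v(z)=\frac1N\sum_j\Phi(z,x_j).$$
One iteration with step size $\epsilon$ is the map
$$F(X)_i=x_i+\epsilon\,v(x_i).\tag{1}$$

Let $\mathcal H_{\boldsymbol\vartheta}$ be the reproducing kernel Hilbert space of $k_{\boldsymbol\vartheta}$. The KSD is $S_{\boldsymbol\vartheta}(\mu)=\|v\|_{\mathcal H_{\boldsymbol\vartheta}^d}$. Abbreviating it by $S$, the reproducing property gives
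$$S^2=\frac1N\sum_i(\operatorname{div}v-\nabla V\cdot v)(x_i),\qquad |v|\le S,\qquad \|\nabla v\|_F^2\le 2d\,\vartheta^{-2}S^2.\tag{2}$$
A subscript $t$ refers to iteration $t$, and $S_t=S_{\boldsymbol\vartheta_t}(\mu_t)$. The 1-Wasserstein distance is $W_1$.

### 2.1 Choosing the Lengthscale

Let $r(X)$ be the median of the distances $|x_i-x_j|$, $i<j$. For a parameter $\lambda\ge4$, the *median rule* sets all lengthscales to
$$\vartheta(X)=r(X)/\sqrt\lambda.\tag{3}$$
The heuristic of Liu and Wang is $\lambda=\log N$. We use three properties of the median.

- **(M1)** $r$ is 2-Lipschitz for $\|\cdot\|_\infty$, so $\vartheta$ is 1-Lipschitz.
- **(M2)** Some particle has at least $(N-1)/2$ other particles within distance $r$.
- **(M3)** At least $N/4$ particles satisfy $|x_i|\ge r/2$. Hence $r\le8\int|x|\,d\mu$ and $r^2\le16M$.

The first holds for every order statistic of the distances. The second holds because at least half of the distances are at most $r$. For the third, at least $N(N-1)/4$ pairs have distance at least $r$. Each such pair contains a particle with $|x_i|\ge r/2$, and each particle belongs to $N-1$ pairs.

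### 2.2 Choosing the Step Size

We consider a constant step size $\bar\epsilon$ and its *safeguarded* version
$$\epsilon(X)=\min\{\bar\epsilon,\;c_0/\Lambda(X)\},\qquad \Lambda=L+\vartheta^{-2}+G/\vartheta.\tag{4}$$
Here $L$ bounds the Hessian of $V$, and $c_0$ is a small constant depending only on $d$. The theorems of Section 3 concern the constant step size and use (4) only in their proofs.

## 3 Error Bounds for Adaptive Lengthscales

The following assumptions apply throughout. All proofs are in the appendix.

**Assumption 3.1 (Target).** $V\in C^2$, $\|\nabla^2V\|\le L$, and there are $m>0$, $b\ge0$ such that
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge m|x-y|^2-b\qquad\text{for all }x,y.$$

This covers finite Gaussian mixtures with a common covariance, and logistic regression posteriors with a Gaussian prior. It implies that $V$ and $|\nabla V|^2$ both lie between $c|x|^2-C$ and $C(1+|x|^2)$.

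**Assumption 3.2 (Initialization).** The initial particles are independent with density $p_0$, and $\int p_0^{1+\alpha}p^{-\alpha}<\infty$ for some $\alpha>0$.

Every nondegenerate Gaussian $p_0$ qualifies. Some condition is needed, since coincident particles never separate.

The positive constants $c,C$ may change from line to line. They depend on $d$, $V$, $p_0$ and any parameters described as fixed. They never depend on $N$, $T$, $\lambda$ or the configuration.

The first ingredient is the kernel comparison of Capone et al. (2022), applied to the KSD. A version for function norms appears in Bull (2011).

**Lemma 3.3.** If $\boldsymbol\vartheta\le\bar{\boldsymbol\vartheta}$ componentwise and $\gamma^2=\prod_a\bar\vartheta_a/\vartheta_a$, then $S_{\bar{\boldsymbol\vartheta}}(\mu)\le\gamma\,S_{\boldsymbol\vartheta}(\mu)$.

Thus a small discrepancy anywhere in a box of lengthscales implies a small discrepancy at its upper corner. The second ingredient bounds the effect of letting the kernel react to the particles.

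**Lemma 3.4.** Let each component of $\boldsymbol\vartheta(X)\in[0,\infty)^d$ be 1-Lipschitz for $\|\cdot\|_\infty$, let $U=\{\vartheta>0\}$, and use the step size (4). If $c_0$ is small enough, then $F:U\to U$ is locally Lipschitz and injective. For almost every $X\in U$,
$$p^{\otimes N}(F(X))\,|\det DF(X)|\ \ge\ p^{\otimes N}(X)\exp\!\Big(\tfrac12N\epsilon S^2-1\Big).$$

The gain in the exponent is proportional to $N$, while the loss is at most 1. We first apply this when a box is known.

**Theorem 3.5.** Fix $0<\vartheta'\le\vartheta''$ and a sufficiently small constant step size. With probability at least $1-3e^{-N}$, the bounds
$$\max_{t\le\sqrt N}M_t\le C,\qquad \sum_{t<\sqrt N}S_{\vartheta''}^2(\mu_t)\le C$$
hold simultaneously for all sequences $\boldsymbol\vartheta_0,\boldsymbol\vartheta_1,\ldots\in[\vartheta',\vartheta'']^d$.

**Remark 3.6.** The selection rule may be discontinuous, depend on the whole history, or be adversarial. Coordinatewise medians and KSD maximization are covered once they are restricted to a box. The average KSD is $O(N^{-1/4})$. Together with the moment bound, this gives weak convergence of the time-averaged empirical measure (Gorham & Mackey, 2017, Theorem 7).

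For the median rule, no box is given. However, Lemma 3.4 shows that over $N$ iterations an event can be at most $e^{CN}$ times as likely as under independent sampling from $p$, apart from an unlikely set of initializations. Under independent sampling, the median leaves a sufficiently wide interval with much smaller probability than $e^{-CN}$. This yields a confidence interval for the lengthscale, and with it the main result.

**Theorem 3.7.** There are $r',r'',\eta_0>0$, depending only on $d,V,p_0$, with the following property. Fix $0<\eta\le\eta_0$. For any $N\ge2$ and $\lambda\ge4$, run SVGD with the median rule (3) and constant step size $\eta/\lambda$. With probability at least $1-3e^{-N}$, we have $r'\le r_t\le r''$ and $M_t\le C$ for all $t\le N$. On the same event, for all $1\le T\le N$ and all $\bar\vartheta\ge r''/\sqrt\lambda$,
$$\frac1T\sum_{t<T}S_t^2\le\frac{C\lambda}{T},\qquad \frac1T\sum_{t<T}S^2_{\bar\vartheta}(\mu_t)\le\frac{C\,\bar\vartheta^{\,d}\lambda^{1+d/2}}{T},\tag{5}$$
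$$\frac1T\sum_{t<T}W_1(\mu_t,p)\le \frac{C}{\sqrt\lambda}+\frac{C\lambda^{(d+1)/2}}{\sqrt T}.\tag{6}$$

For $\lambda=\log N$, every fixed $\bar\vartheta$ is admissible when $N$ is large. At $T=N$, its average KSD is $O(N^{-1/2}(\log N)^{(d+2)/4})$. The average Wasserstein error is $O((\log N)^{-1/2})$ after only $(\log N)^{d+2}$ iterations. Choosing $\lambda=N^{1/(d+2)}$ and $T=N$ instead gives the polynomial Wasserstein rate $N^{-1/(2d+4)}$.

### 3.1 Extension to the Inverse Multiquadric Discrepancy

Sample quality is often measured by the KSD $S_{\rm IMQ}$ of the kernel $(1+|z-y|^2)^{-1/2}$ (Gorham & Mackey, 2017). The factor $\log N$ in the median heuristic gives a polynomial rate in this discrepancy, although the algorithm uses a Gaussian kernel.

**Corollary 3.8.** For $\lambda=\log N$, on the event of Theorem 3.7,
$$\frac1N\sum_{t<N}S^2_{\rm IMQ}(\mu_t)\le CN^{-c}.$$

### 3.2 Discussion

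Lemma 3.4 is a pointwise, exponential form of the joint entropy argument of Banerjee et al. (2025). Its second-order terms are handled as in the descent lemma of Korba et al. (2020). The additional point is that a lengthscale which is Lipschitz for $\|\cdot\|_\infty$ changes the log-determinant by a bounded amount, whatever $N$ is. The exponential form then permits the union bounds behind both theorems.

The results have three limitations. They concern time averages or most iterates, and do not bound a prescribed last iterate. They use a scalar step size, so coordinatewise AdaGrad is not covered. They also fix the dimension, and are therefore compatible with variance collapse when $d$ grows with $N$ (Ba et al., 2022).

## 4 Long Runs with Performance Guarantees

After many more than $N$ iterations, the probabilistic confidence interval becomes uninformative. A small KSD alone does not replace it: for $d\ge3$, the Gaussian KSD can tend to zero while all mass escapes to infinity (Gorham & Mackey, 2017, Theorem 6). The next result shows that escape is impossible when the KSD is close to the Monte Carlo rate.

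**Lemma 4.1.** Let $\lambda=\log N$ with $N$ large enough. For every configuration with $r>0$, let $\vartheta$ be given by (3) and let $S=S_\vartheta(\mu)$. Then:

- **(a)** $r^{-1}\le C(1+\lambda^{d/4}S)$.
- **(b)** $\sqrt M\le C\lambda(1+\sqrt N S)$.
- **(c)** If $\sqrt NS\le N^{1/(4d+4)}$, then $c\le r\le C$ and $W_1(\mu,p)\le C/\sqrt\lambda$.

Combining this with Lemma 3.4 removes the restriction on the number of iterations.

**Theorem 4.2.** Fix $\eta>0$, $\bar\vartheta>0$ and $0<\kappa\le1/(4d+4)$, and let $N$ be large enough. Run SVGD with the median heuristic $\lambda=\log N$ and the step size (4), where $\bar\epsilon=\eta/\lambda$. With probability at least $1-2e^{-N}$, the following holds for all $T\ge N$. All but a fraction $C(\log N)^{2+d/2}N^{-\kappa}$ of the iterates $t<T$ satisfy
$$c\le r_t\le C,\qquad W_1(\mu_t,p)\le\frac{C}{\sqrt{\log N}},\qquad S_{\bar\vartheta}(\mu_t)\le C(\log N)^{d/4}N^{\kappa-1/2}.\tag{7}$$
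Moreover, for Lebesgue-almost every initial configuration, if the iteration converges, then its limit satisfies (7).

For $\eta\le\eta_0$, the safeguard is inactive during the first $N$ iterations with probability at least $1-3e^{-N}$. Theorems 3.7 and 4.2 then describe the same run. For any run length $T\ge(\log N)^{d+2}$, a uniformly chosen iterate therefore has Wasserstein error $O((\log N)^{-1/2})$ in probability.

## 5 Conclusion

SVGD with the median heuristic converges in every fixed dimension under Assumptions 3.1 and 3.2. The dynamics keep the lengthscale in a confidence interval, and a Fourier comparison transfers the resulting bound to a fixed kernel. In KSD, the rate is within a logarithmic factor of independent sampling. With a step size safeguard, most iterates remain accurate however long the algorithm is run.

## A Proofs

We use three known results.

**Lemma A.1** (Evans & Gariepy, 2015, Chapter 3). Locally Lipschitz maps are differentiable almost everywhere. If $U\subset\mathbb R^n$ is open and $F:U\to\mathbb R^n$ is locally Lipschitz and injective, then $\int_U\psi(F)|\det DF|=\int_{F(U)}\psi$ for all Borel $\psi\ge0$.

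**Lemma A.2** (Nash, 1958). Every probability density $\rho\in H^1(\mathbb R^d)$ satisfies $\|\rho\|_2^{2+4/d}\le C\|\nabla\rho\|_2^2$.

**Lemma A.3** (Eberle, 2016, Theorem 1 and Corollary 2). Under Assumption 3.1, the Markov semigroup $P_t$ with generator $\Delta-\nabla V\cdot\nabla$ satisfies $W_1(\nu P_t,\nu'P_t)\le Ce^{-ct}W_1(\nu,\nu')$. In particular, if $h$ is 1-Lipschitz, then $|\nabla P_th|\le Ce^{-ct}$ and $P_th\to\int hp$.

**Proof of Lemma 3.3.** Consider the vector-valued distribution $s=\nabla\mu+\mu\nabla V$, which does not depend on the lengthscales. Since $v=-k_{\boldsymbol\vartheta}*s$,
$$S_{\boldsymbol\vartheta}^2(\mu)=(4\pi)^{-d/2}\Big(\prod_a\vartheta_a\Big)\int \exp\Big(-\tfrac14\sum_a\vartheta_a^2\omega_a^2\Big)|\hat s(\omega)|^2\,d\omega.\tag{8}$$
The integral is non-increasing in each lengthscale. ∎

**Proof of Lemma 3.4.** In this proof, $C$ depends only on $d$.

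*Derivatives.* With $\Theta=\operatorname{diag}(\boldsymbol\vartheta)$ and $\xi=\Theta^{-1}(z-y)$,
$$\Phi(z,y)=e^{-|\xi|^2}\big(2\Theta^{-1}\xi-\nabla V(y)\big).$$
Hence $|\Phi|\le\vartheta^{-1}+|\nabla V(y)|$. The first derivatives of $\Phi$ in $z$, $y$ and $\boldsymbol\vartheta$ are bounded by $C(L+\vartheta^{-2}+|\nabla V(y)|/\vartheta)$. Averaging over $y=x_j$ gives
$$|v|\le\vartheta\Lambda,\qquad \|\nabla v\|\le C\Lambda,\qquad |\partial_{\vartheta_a}v|\le C\Lambda.\tag{9}$$

The function $G$ is $L$-Lipschitz. The local Lipschitz constant of $\Lambda$ is therefore at most $2\vartheta^{-3}+G\vartheta^{-2}+L\vartheta^{-1}\le2\Lambda/\vartheta$. Thus $F$ is locally Lipschitz on $U$. Write $\nabla_j$ for the gradient in $x_j$. By duality with $\|\cdot\|_\infty$, almost everywhere,
$$\sum_j|\nabla_j\vartheta_a|\le1,\qquad \sum_j|\nabla_j\epsilon|\le2\epsilon/\vartheta.$$

At such points $DF=I+A+B$. Here $A$ is block diagonal with $A_i=\epsilon\nabla v(x_i)$, and
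$$B_{ij}=\frac\epsilon N\nabla_y\Phi(x_i,x_j)+\epsilon\sum_a\partial_{\vartheta_a}v(x_i)(\nabla_j\vartheta_a)^\top+v(x_i)(\nabla_j\epsilon)^\top.$$
Since $\epsilon\Lambda\le c_0$, there are numbers $b_j$, independent of $i$, such that
$$\|A_i\|\le Cc_0,\qquad \|B_{ij}\|\le b_j,\qquad \sum_jb_j\le Cc_0.\tag{10}$$

*Injectivity.* For small $c_0$, (10) shows that $F-\mathrm{id}$ is $\frac12$-Lipschitz for $\|\cdot\|_\infty$ on every convex open subset of $U$. The open ball of radius $\vartheta(X)$ around $X$ is such a subset. By (9), $\|F(X)-X\|_\infty\le c_0\vartheta(X)$, so $F(X)\in U$.

Suppose $F(X)=F(X')$ with $\vartheta(X')\le\vartheta(X)$. Then $\|X-X'\|_\infty\le2c_0\vartheta(X)$, so $X'$ lies in this ball. It follows that $\|X-X'\|_\infty\le\frac12\|X-X'\|_\infty$, and hence $X=X'$.

*Determinant.* Write $\det DF=\det(I+A)\det(I+\tilde B)$ with $\tilde B=(I+A)^{-1}B$. The blocks satisfy $\|\tilde B_{ij}\|\le2b_j$. Expanding the trace over cycles of indices gives
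$$|\operatorname{tr}\tilde B^n|\le d\Big(2\sum_jb_j\Big)^n.$$
The series for the logarithm now yields $\log\det(I+\tilde B)\ge-1$ for small $c_0$. The same series gives $\log\det(I+A_i)\ge\operatorname{tr}A_i-\|A_i\|_F^2$. Finally,
$$V(x_i+\epsilon v(x_i))\le V(x_i)+\epsilon\nabla V(x_i)\cdot v(x_i)+\tfrac12L\epsilon^2|v(x_i)|^2.$$
Summing over $i$ and using (2),
$$\log\frac{p^{\otimes N}(F(X))|\det DF|}{p^{\otimes N}(X)}\ge N\epsilon S^2\Big(1-\epsilon\big(2d\vartheta^{-2}+\tfrac L2\big)\Big)-1.$$
The bracket is at least $1-2dc_0\ge\frac12$. ∎

We next iterate this inequality. Set
$$D_T=\frac N2\sum_{t<T}\epsilon_tS_t^2.$$
By Assumption 3.2 and Markov's inequality, there is a constant $K\ge0$ such that the event
$$E_0=\{p_0^{\otimes N}(X_0)\le e^{KN}p^{\otimes N}(X_0)\}$$
has probability at least $1-e^{-N}$.

**Lemma A.4.** Use the step size (4), with either the median rule or a deterministic sequence of lengthscale vectors. For every $T\ge0$ and Borel $\psi\ge0$,
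$$\mathbb E\big[1_{E_0}\,\psi(X_T)\,e^{D_T}\big]\le e^{KN+T}\int\psi\,p^{\otimes N}.$$

*Proof.* In both cases $U$ has full measure. Lemmas 3.4 and A.1 give
$$\int\psi(F)\,e^{N\epsilon S^2/2-1}\,p^{\otimes N}\le\int\psi(F)\,p^{\otimes N}(F)\,|\det DF|\le\int\psi\,p^{\otimes N}.$$
Apply this $T$ times, starting from the last iteration, and use the definition of $E_0$. ∎

Taking $\psi=1$ and applying Markov's inequality gives
$$\mathbb P\big(E_0\cap\{\exists\,T\ge1:\ D_T>(K+1)N+2T\}\big)\le e^{-N}\sum_{T\ge1}e^{-T}\le e^{-N}.\tag{11}$$

**Lemma A.5.** For every $Q>0$, there are $r',M_*>0$ such that, for all $N\ge2$,
$$p^{\otimes N}(r<r'\ \text{or}\ M>M_*)\le e^{-QN}.$$

*Proof.* The density $p$ is bounded, and $\int e^{a|x|^2}p<\infty$ for some $a>0$. Markov's inequality gives $p^{\otimes N}(M>M_*)\le(Ce^{-aM_*})^N$. By (M2) and a union bound over a particle and its set of neighbors,
$$p^{\otimes N}(r<r')\le N2^N(Cr'^d)^{N/4}$$
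whenever $Cr'^d\le1$. Choose $M_*$ large and $r'$ small. ∎

**Proof of Theorem 3.5.** Let $T=\lceil\sqrt N\rceil$, and first use the step size (4). Write $F_{\boldsymbol\vartheta}$ for the map with a constant lengthscale vector. By (9), its Lipschitz constant in $\boldsymbol\vartheta$ is at most $C\epsilon\Lambda+\vartheta\Lambda\cdot2\epsilon/\vartheta\le Cc_0$, where $C$ depends only on $d$. Together with (10), for small $c_0$,
$$\|F_{\boldsymbol\vartheta}(X)-F_{\tilde{\boldsymbol\vartheta}}(\tilde X)\|_\infty\le2\|X-\tilde X\|_\infty+\max_a|\vartheta_a-\tilde\vartheta_a|.$$
Round the lengthscales to a grid in the box with mesh $2^{-T}/T$. This changes each of the first $T$ iterates by at most $1/T$. The number of grid sequences is at most $(CT2^T)^{dT}\le e^{C_1N}$.

Apply Lemma A.4 to each grid sequence, and Lemma A.5 with $Q=C_1+K+3$. With probability at least $1-3e^{-N}$, all grid sequences satisfy
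$$D_T\le(K+C_1+2)N,\qquad \max_{t\le T}M_t\le M_*,$$
where $M_*$ does not depend on $\bar\epsilon$. On this event, every sequence in the box satisfies $\sqrt{M_t}\le\sqrt{M_*}+1$. Hence $\Lambda$ is bounded, and the safeguard is inactive if $\bar\epsilon$ is small enough.

By (2), $S^2$ is a double average of terms whose gradients in $(x_i,x_j,\boldsymbol\vartheta)$ are bounded by $C(1+|x_i|)(1+|x_j|)$. It is therefore $C$-Lipschitz on the product of the box with the convex set $\{\sqrt M\le\sqrt{M_*}+1\}$. Rounding changes $\sum_{t<T}S_t^2$ by at most $C$, so this sum is bounded for every sequence. Lemma 3.3 completes the proof. ∎

For the remaining results we use the median rule and smooth the empirical measure. Let $\varphi$ be the density of $\mathcal N(0,\frac14\vartheta^2I)$, and put
$$\rho=\varphi*\mu,\qquad u=\nabla\rho+\varphi*(\mu\nabla V).$$
By (8) and Plancherel's identity,
$$S^2=(\pi\vartheta^2)^{d/2}\|u\|_2^2.\tag{12}$$
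Since $\nabla V$ is Lipschitz and $|z|\varphi(z)\le C\vartheta(\varphi*\varphi)(z)$,
$$u=\nabla\rho+\rho\nabla V+q,\qquad |q|\le C\vartheta\,(\varphi*\rho).\tag{13}$$

**Lemma A.6.** Under (3), every configuration with $r>0$ satisfies
$$W_1(\mu,p)\le C\vartheta+C(1+M)^{d/2}\vartheta^{-d}S.$$

*Proof.* We use the semigroup form of Stein's method, as in Gorham et al. (2019). For a smooth, compactly supported, 1-Lipschitz function $h$, integration by parts gives
$$\int h\rho-\int hp=\int_0^\infty\!\!\int\nabla P_th\cdot(\nabla\rho+\rho\nabla V)\,dz\,dt.$$
Such functions determine $W_1$. Lemma A.3 and (13) therefore imply $W_1(\rho,p)\le C\|u\|_1+C\vartheta$. Also $W_1(\mu,\rho)\le C\vartheta$.

Let $R=(1+M)/\vartheta$. Cauchy–Schwarz and (12) give
$$\int_{|z|\le R}|u|\le C(1+M)^{d/2}\vartheta^{-d}S.$$
Since $\vartheta^2\le4M$ by (M3),
$$\int|z|^2|\nabla\rho|\le CM/\vartheta,\qquad \int|z|\,|\varphi*(\mu\nabla V)|\le C(1+M).$$
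Hence $\int_{|z|>R}|u|\le CM/(\vartheta R^2)+C(1+M)/R\le C\vartheta$. ∎

**Proof of Theorem 3.7.** First use the step size (4) with $\bar\epsilon=\eta/\lambda$. Take $r',M_*$ from Lemma A.5 with $Q=K+3$. By Lemma A.4, the probability that $E_0$ holds and some $t\le N$ has $r_t<r'$ or $M_t>M_*$ is at most
$$(N+1)\,e^{(K+1)N}e^{-(K+3)N}\le e^{-N}.$$
Exclude this event, the event in (11), and the complement of $E_0$.

By (M3), $r_t\le r'':=4\sqrt{M_*}$ for $t\le N$. Moreover $\Lambda(X_t)\le C_2\lambda$, where $C_2$ does not depend on $\eta$. For $\eta\le\eta_0:=c_0/C_2$, the safeguard is inactive. The iterates thus coincide with those for the constant step size.

For $T\le N$ we have $D_T\le(K+3)N$, which is the first bound in (5). The second follows from Lemma 3.3, since $\gamma^2\le(\bar\vartheta\sqrt\lambda/r')^d$. Lemma A.6 gives $W_1(\mu_t,p)\le C\lambda^{-1/2}+C\lambda^{d/2}S_t$. Averaging and applying Cauchy–Schwarz proves (6). ∎

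**Proof of Corollary 3.8.** The squared KSD is linear in the kernel, and the inverse multiquadric is a mixture of Gaussian kernels. Thus
$$S_{\rm IMQ}^2=\pi^{-1/2}\int_0^\infty a^{-1/2}e^{-a}\,S^2_{a^{-1/2}}\,da.$$
The triangle inequality gives $S_{a^{-1/2}}\le G+\sqrt{2da}$, and $G\le C$ along the run. The ranges $a<N^{-1/d}$ and $a>\lambda/r''^2$ therefore contribute at most $CN^{-1/(2d)}$ and $Ce^{-\lambda/(2r''^2)}$, respectively. By (5), the time average of the remaining contribution is at most $C\lambda^{1+d/2}N^{-1/2}$. ∎

**Proof of Lemma 4.1.** We begin with a weighted estimate of Agmon type. Put $\ell=1+\vartheta$. Let $0<w\le1$ be a function whose logarithm is $\ell^{-1}$-Lipschitz, and set $f=w\rho$.

Since $w(z)\le e^{|y|/\ell}w(z-y)$ and $\int\varphi(y)e^{|y|/\ell}dy\le C$, Young's inequality gives $\|w(\varphi*\rho)\|_2\le C\|f\|_2$. By (13),
$$\nabla f+f\nabla V=w(u-q)+f\nabla\log w,$$
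so $\|\nabla f+f\nabla V\|_2\le\|u\|_2+C\ell\|f\|_2$. Integration by parts gives
$$\|\nabla f+f\nabla V\|_2^2=\|\nabla f\|_2^2+\int(|\nabla V|^2-\Delta V)f^2.$$
Using Assumption 3.1, we obtain
$$\|\nabla f\|_2^2+\int|z|^2f^2\le C\|u\|_2^2+C\ell^2\|f\|_2^2.\tag{14}$$

*(a)* Take $w=1$ and suppose $r\le1$, so that $\ell\le2$. By (M2), $\rho$ gives mass at least $c$ to a ball of radius $2r$. Hence $\|\rho\|_2^2\ge cr^{-d}$, and Lemma A.2 gives $\|\nabla\rho\|_2^2\ge cr^{-2}\|\rho\|_2^2$.

If $r$ is below a sufficiently small constant, the last term of (14) can be absorbed on the left. Then $\|u\|_2^2\ge cr^{-d-2}$, and (12) gives $S^2\ge c\lambda^{-d/2}r^{-2}$. For larger $r$, the claim is immediate.

*(b)* Take $w(z)=\min\{1,e^{(|z|-R)/\ell}\}$. For a large constant $C_3$, the part of the last term in (14) from $|z|>C_3\ell$ can be absorbed on the left. On $|z|\le C_3\ell$, we have $w\le Ce^{-R/\ell}$. Since $\|\rho\|_2^2\le C\vartheta^{-d}$, it follows that
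$$\vartheta^d\int_{|z|\ge R}|z|^2\rho^2\le CS^2+C\ell^2e^{-2R/\ell}.$$

Now $\rho^2\ge N^{-2}\sum_i\varphi(\cdot-x_i)^2$. Half of the integral of $\varphi(\cdot-x_i)^2$ comes from the half-space $(z-x_i)\cdot x_i\ge0$, where $|z|\ge|x_i|$. Writing $Z=\sqrt NS$, we conclude that
$$\frac1N\sum_{|x_i|\ge R}|x_i|^2\le CZ^2+CN\ell^2e^{-2R/\ell}.$$
The choice $R=\ell\lambda=\ell\log N$ gives
$$M\le C\lambda^2(1+\vartheta)^2+CZ^2.\tag{15}$$

It remains to bound $\vartheta$. By (M3), $r\le C+8W_1(\mu,p)$. Insert Lemma A.6 and absorb the term $C\vartheta=Cr/\sqrt\lambda$, which is possible for large $N$. This gives
$$r\le C+C(1+M)^{d/2}\vartheta^{-d}S.\tag{16}$$
If $\vartheta>1+Z$, then (15) implies $1+M\le C\lambda^2\vartheta^2$, and (16) gives $\vartheta\le C+C\lambda^dS\le C(1+Z)$. Thus $\vartheta\le C(1+Z)$ in all cases, and (15) proves (b).

*(c)* Part (a) gives $r\ge c$. Together with (b), this yields
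$$(1+M)^{d/2}\vartheta^{-d}S\le C\lambda^{3d/2}N^{-1/4}\le\lambda^{-1/2}$$
for large $N$. Then (16) gives $r\le C$, and Lemma A.6 gives $W_1(\mu,p)\le C/\sqrt\lambda$. ∎

**Proof of Theorem 4.2.** Put $Z_t=\sqrt NS_t$. By (11), with probability at least $1-2e^{-N}$, for all $T\ge N$,
$$\frac1T\sum_{t<T}\epsilon_tZ_t^2=\frac{2D_T}{T}\le2(K+3).\tag{17}$$
Parts (a) and (b) of Lemma 4.1 give
$$\vartheta_t^{-1}\le C\lambda^{1/2+d/4}(1+S_t),\qquad G_t\le C\lambda(1+Z_t).$$
Since $S_t\le Z_t$, the definition (4) implies
$$\epsilon_t^{-1}\le C\lambda^{2+d/2}(1+Z_t)(1+S_t).$$
Whenever $Z_t>N^\kappa$, it follows that
$$\epsilon_tZ_t^2\ge c\lambda^{-2-d/2}\min\{Z_t,\sqrt N\}\ge c\lambda^{-2-d/2}N^\kappa.$$
By (17), the fraction of such iterates is at most $C\lambda^{2+d/2}N^{-\kappa}$.

For every other iterate, Lemma 4.1(c) gives the first two bounds in (7). It also gives $c/\sqrt\lambda\le\vartheta_t\le\bar\vartheta$ for large $N$. Lemma 3.3 then gives the third bound.

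For the last assertion, apply Lemma A.4 with $p_0=p$, for which we may take $K=0$. It gives $\mathbb P(D_T>2T)\le e^{-T}$. By the Borel–Cantelli lemma and positivity of $p$, (17) holds for all sufficiently large $T$ from almost every initial configuration. For large $N$ the exceptional fraction is below $\frac12$, so infinitely many iterates satisfy (7). The quantities in (7) are continuous in the configuration, so the limit of a convergent run satisfies (7) as well. ∎
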